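# The price of selecting variables from squared correlations and other low-order statistics

Claude

*Autonomous unpublished manuscript*

**MSC:** 62H25, 68W20, 15A15, 05C35, 90C27

**Keywords:** Variable selection; Column subset selection; Principal minors; Randomized algorithms; Girth

## Abstract

Consider a data set with correlation matrix $R$, and let $\tau_k$ be the variance left unexplained by its first $k$ principal components. Say that a variable selection rule has *order* $t\ge2$ if it sees only the exact principal minors of $R$ of size at most $t$. Order two means squared correlations, the information used by the max-out min-in problem. We ask how many variables such a rule, possibly randomized, must keep in the worst case to leave an expected unexplained variance of at most $(1+\varepsilon)\tau_k$. We (i) give a rule of order $t$ that ranks the variables in expected polynomial time, without knowing $k$ or $\varepsilon$, and whose first $O(k^{1+1/\lfloor t/2\rfloor}+k/\varepsilon)$ variables achieve this for every $R$; (ii) prove that this number is optimal up to a constant factor for $t=2,\dots,7,10,11$, and for every fixed $t$ if the Erdős girth conjecture holds; (iii) show unconditionally that, for fixed $\varepsilon$, $O(k)$ variables suffice if and only if $t=\Omega(\log k)$; and (iv) derive guarantees in expectation for the RM and RV criteria. In particular, the answer for squared correlations is $\Theta(k^2+k/\varepsilon)$.

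## 1. Introduction

Variable selection seeks a few of the measured variables that can stand in for all of them. A subset is usually judged by how well linear regression on it reproduces the data, with principal components as the benchmark (McCabe, 1984; Cadima et al., 2004). For the criterion of unexplained variance, this is the column subset selection problem of numerical linear algebra (see Sood and Hastie, 2023). When the whole correlation matrix is available, $\Theta(k/\varepsilon)$ variables are necessary and sufficient to come within a factor $1+\varepsilon$ of $k$ principal components, for $0<\varepsilon\le1$ (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012; Boutsidis et al., 2014).

Many methods use much less than the whole matrix. They measure the strength of the association within pairs of variables and combine these numbers. Examples are selection by feature similarity (Mitra et al., 2002) and the choice of genetic markers from squared correlations (Carlson et al., 2004). Cerdeira et al. (2023) proposed a criterion of this kind, the max-out min-in problem (MOMIP), which does not require the number of variables to be fixed beforehand. They pointed out that they were applying a pairwise criterion to a multivariate problem, and reported scores on four data sets comparable with those of optimal subsets. Squared entries of a kernel matrix have also been used to select points for operator approximation (Gauthier and Suykens, 2018). We know of no earlier guarantee for such criteria that is multiplicative in the error of principal components.

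In this paper we study what pairwise information can achieve, whatever is done with it, and how much is gained by looking at triples, quadruples and larger groups. A rule of order $t$ may use the determinant of the correlation matrix of any $t$ or fewer variables. These numbers determine, for instance, all squared multiple and partial correlations within such a group. Table 1 gives the number of variables that a rule of order $t$ must keep. The upper bounds are attained by a single ranking of the variables, so no cardinality has to be chosen before running the rule.

**Table 1.** Worst-case number of variables needed for an expected unexplained variance within a factor $1+\varepsilon$ of that of $k$ principal components ($0<\varepsilon\le1$).

| Order $t$ | Number of variables |
|---|---|
| 2, 3 | $\Theta(k^{2}+k/\varepsilon)$ |
| 4, 5 | $\Theta(k^{3/2}+k/\varepsilon)$ |
| 6, 7 | $\Theta(k^{4/3}+k/\varepsilon)$ |
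| 10, 11 | $\Theta(k^{6/5}+k/\varepsilon)$ |
| $2r,\ 2r+1$ | $O(k^{1+1/r}+k/\varepsilon)$, tight for fixed $r$ under the girth conjecture |
| $\Omega(\log k)$ | $\Theta(k/\varepsilon)$, as with full information |

The exponents are those known for graph spanners (Althöfer et al., 1993), and several of our tools come from graph algorithms. We use the ball growing of Awerbuch (1985). Our elimination procedure builds on sparsification by repeated random reweighting (Koutis and Xu, 2016; Kyng et al., 2017) and on the estimation of leverage scores from uniform samples (Cohen et al., 2015; Musco and Musco, 2017). The link between principal minors and cycles is taken from work on recovering a matrix from its minors (Rising et al., 2015; Urschel et al., 2017). Here, however, the matrix cannot in general be recovered, and neither can its rank. The main new step is Proposition 2. It shows that among more than $4k^{1+1/r}$ variables lying close to a $k$-dimensional space, one can be certified as redundant from minors of size at most $2r$.

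Section 2 defines the problem and treats pairs by a direct argument. Section 3 develops the redundancy test, and Section 4 uses it to rank the variables. Section 5 proves the lower bounds. Section 6 discusses limitations and open questions.

## 2. Problem formulation

Let $V$ be a set of $p$ variables observed on $n$ individuals. After centring and scaling, variable $u$ is a unit vector $x_u\in\mathbb R^n$. Let $X$ be the matrix with these columns. The correlation matrix $R=X^\top X=[\rho_{uv}]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p\geq 0$, and we put $\tau_k=\sum_{i>k}\lambda_i$. Every positive semidefinite matrix with unit diagonal arises in this way. We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the Euclidean or Frobenius norm.

For $S\subseteq V$, let $P_S$ be the orthogonal projection onto the span of $\{x_u:u\in S\}$. The residual covariance matrix and the unexplained variance are

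$$\Delta(S)=X^\top(I-P_S)X,\qquad \operatorname{err}(S)=\operatorname{tr}\Delta(S).$$

Both decrease when $S$ grows. In this notation, the RM and RV criteria (Cadima et al., 2004) are

$$\mathrm{RM}(S)^2=1-\frac{\operatorname{err}(S)}{p},\qquad \mathrm{RV}(S)=\frac{\|R-\Delta(S)\|}{\|R\|}.$$

*Rules of order $t$*

A *rule of order $t$* is a procedure, possibly randomized, whose only access to the data is through the exact values $\det R_A$ with $|A|\le t$. Here $R_A$ is the principal submatrix indexed by $A$. Since $\det R_{\{u,v\}}=1-\rho_{uv}^2$, a rule of order two sees precisely the squared correlations.

Let $m_t(k,\varepsilon)$ be the least $m$ for which some rule of order $t$ returns, on every correlation matrix, a set $S$ with

$$|S|\le m\qquad\text{and}\qquad \mathbb E\operatorname{err}(S)\le(1+\varepsilon)\tau_k .$$

This definition places no limit on running time.

*The pairwise case*

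MOMIP is the rule of order two that maximizes $\phi(S)$, the sum of $\rho_{uv}^2$ over the pairs with exactly one member in $S$, minus the sum over the pairs inside $S$. It does not have a guarantee of the above form. Take $3\ell-1$ identical variables and one more whose squared correlation with them is $\alpha\in(0,1)$. Let $\phi_0$ be the value of a set of $\ell$ of the identical variables. A set made of $\ell+i$ of them and the last variable has value

$$\phi_0-\tfrac12 i(3i+1)-(2i+1)\alpha ,$$

which is less than $\phi_0$ for every integer $i$. Every optimal set therefore omits the last variable and has error at least $1-\alpha$, although $\tau_2=0$.

The same information can be used differently. The matrix $W=[\rho_{uv}^2]$ is the Gram matrix of the symmetric matrices $x_ux_u^\top$, as in Gerzon's bound for equiangular lines (see Lemmens and Seidel, 1973). Guruswami and Sinop (2012, Theorem 1.1) give a deterministic algorithm, using polynomially many arithmetic operations, that selects $m\ge K$ columns of any matrix. The squared Frobenius error of the projection onto these columns is at most $(m+1)/(m+1-K)$ times that of the best approximation of rank $K$. Applying this algorithm to a Cholesky factor of $W$ gives a rule of order two.

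**Proposition 1.** *Let $K=k(k+1)/2$ and $K\le m\le p$. This deterministic rule selects $m$ variables with*

$$\operatorname{err}(S)\le \frac{2(m+1)}{m+1-K}\,\tau_k .$$

**Proof.** Let $P$ be an orthogonal projection and $\delta=\|(I-P)x_u\|^2$. The squared distance from $x_ux_u^\top$ to the space of symmetric matrices $F$ with $F=PFP$ is $1-(1-\delta)^2$, which lies between $\delta$ and $2\delta$.

If $P$ projects onto the first $k$ principal components, this space has dimension at most $K$. So the best error of rank $K$ for the family $(x_ux_u^\top)$ is at most $2\tau_k$. If $P=P_S$, the space contains $x_sx_s^\top$ for every $s\in S$. So the error of $S$ for that family is at least $\operatorname{err}(S)$. □

To obtain the factor $1+\varepsilon$, and to benefit from orders above two, we need a different method.

## 3. A redundancy test of order $2r$

Fix an integer $r\ge1$. Let $\Gamma$ be the graph on $V$ in which distinct $u$ and $v$ are adjacent when $\rho_{uv}\ne0$. This graph is known to every rule of order at least two.

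*What small minors determine*

A *cyclic product of length $j$* is a number $\rho_{v_1v_2}\rho_{v_2v_3}\cdots\rho_{v_jv_1}$, where repeated variables are allowed. The following fact is standard in the work on minors cited above.

**Lemma 1.** *A rule of order $t\geq 2$ can compute any cyclic product of length $j\le t$ with a number of operations polynomial in $j$.*

**Proof.** The cases $j\le2$, and the case of a zero factor, are settled by the squared correlations. If a variable is repeated, the product splits into two cyclic products of total length $j$. Otherwise the variables form a cycle of $\Gamma$. If this cycle has a chord $uv$, we multiply the products of the two shorter cycles through the chord and divide by $\rho_{uv}^2$. These reductions end in $O(j)$ pieces.

For a chordless cycle with vertex set $A$, length $j\ge3$ and product $\pi$, expansion of the determinant gives

$$\det R_A=\sum_{\mathcal M}\ \prod_{uv\in\mathcal M}(-\rho_{uv}^2)+2(-1)^{j-1}\pi ,$$

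where $\mathcal M$ runs over the matchings of the cycle. After conditioning on one edge, the sum is computed by a two-term recurrence along a path. This determines $\pi$. □

Call $u$ and $v$ *near* if their distance in $\Gamma$ is at most $r-1$. In particular, $u$ is near itself. Put

$$U_u=\operatorname{span}\{x_v: v\text{ is near }u\}.$$

For each near pair, fix a shortest path from $u$ to $v$. Let $\pi_{uv}\neq0$ be the product of the correlations along it, with $\pi_{uu}=1$. The vectors $z_{uv}=\pi_{uv}x_v$ span $U_u$, and

$$\langle z_{uv},z_{uv'}\rangle=\pi_{uv}\rho_{vv'}\pi_{uv'},\qquad
\langle x_uz_{uv}^\top,\;x_{u'}z_{u'v'}^\top\rangle=\rho_{uu'}\pi_{u'v'}\rho_{v'v}\pi_{uv}. \tag{1}$$

Both expressions are cyclic products of length at most $2r$. They are therefore available to a rule of order $2r$.

*The test*

Let $T\subseteq V$ carry weights $w_v>0$, and write $a_v=\sqrt{w_v}\,x_v$. For $y=(y_v)_{v\in T}$ with $y_v\in U_v$, define

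$$Q(y)=\Big\|\sum_{v\in T}a_vy_v^\top\Big\|^2+\sum_{v\in T}\|y_v\|^2 .$$

We call $u\in T$ *redundant in $(T,w)$* if $Q(y)\le16\|y_u\|^2$ for some $y\ne0$. A variable that is redundant in a subset of $T$ is also redundant in $T$, because $y$ can be extended by zeros.

**Lemma 2.** *A rule of order $2r$ can decide redundancy with polynomially many arithmetic operations. If $u$ is redundant in $(T,w)$, then*

$$a_ua_u^\top\preceq15\Big(I+\sum_{v\in T\setminus\{u\}}a_va_v^\top\Big). \tag{2}$$

**Proof.** The first formula in (1) lets us choose a basis of each $U_v$ among the vectors $z_{vv'}$. Express $\sqrt{w_v}\,y_v$ in this basis. In these coordinates, the matrix of the form $Q(y)-16\|y_u\|^2$ is obtained rationally from (1) and the weights. Redundancy means that this matrix is not positive definite.

Now let $y$ witness redundancy. Then $y_u\ne0$, so we may assume $\|y_u\|=1$. With $F=\sum_v a_vy_v^\top$ we have

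$$\|F\|^2+\sum_{v\ne u}\|y_v\|^2\le15,\qquad a_u=Fy_u-\sum_{v\ne u}(y_v^\top y_u)\,a_v .$$

For every $z\in\mathbb R^n$, the Cauchy–Schwarz inequality gives $(a_u^\top z)^2\le15\big(\|z\|^2+\sum_{v\ne u}(a_v^\top z)^2\big)$, which is (2). □

*How many variables can fail the test*

We will use the following dimension count three times.

**Lemma 3.** *Let $Y=\bigoplus_vY_v$ be an orthogonal sum of Euclidean spaces, of total dimension $d$. Let $Q$ be a quadratic form on $Y$ with $Q(y)\ge\|y\|^2$ and $Q(y)\ge16\|y_v\|^2$ for all $y$ and $v$. Let $\Psi$ be a positive semidefinite form with trace at most $\nu d$. If $Q(y)\le\|y\|^2+\Psi(y)$ on a subspace $Z$, then $\dim Z\le(\tfrac1{16}+\nu)d$.*

**Proof.** Extend a $Q$-orthonormal basis of $Z$ to a $Q$-orthonormal basis $y^1,\dots,y^d$ of $Y$. Then

$$\dim Z\le\sum_v\sum_{i=1}^d\|y^i_v\|^2+\sum_{i=1}^d\Psi(y^i).$$

When $Y$ is given the norm $\sqrt Q$, the map $y\mapsto y_v$ has operator norm at most $1/4$ and rank $\dim Y_v$. Hence $\sum_i\|y_v^i\|^2\le\dim Y_v/16$. Identifying forms with matrices, the last sum is $\operatorname{tr}(Q^{-1}\Psi)$. This is at most $\operatorname{tr}\Psi$ because $Q\succeq I$. □

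**Proposition 2.** *Let $k\ge1$ and let $P$ be an orthogonal projection of rank at most $k$. In any weighted set $(T,w)$, at most $4k^{1+1/r}$ variables $u$ are non-redundant and satisfy $\|(I-P)a_u\|^2\le1/16$.*

**Proof.** Replace $T$ by the set of these variables. They remain non-redundant, so

$$Q(y)\ge16\|y_u\|^2\qquad\text{for all }u\in T\text{ and all }y. \tag{3}$$

Write $\bar a_v=(I-P)a_v$. We may assume $|T|\ge k$.

*Step 1: clusters.* Call $B\subseteq T$ a *cluster* if all its members are near some one variable $o$. Given $b\in\mathbb R^B$, put $y_v=b_vx_o\in U_v$ for $v\in B$, and $y_v=0$ otherwise. Then (3) becomes

$$\Big\|\sum_v b_va_v\Big\|^2+\|b\|^2\ge16\,b_u^2\qquad\text{for all }u\in B. \tag{4}$$

Apply Lemma 3 to the form on the left, with $Y_v=\mathbb R$ and $\Psi=0$. This gives

$$\dim\Big\{b\in\mathbb R^B:\sum_vb_va_v=0\Big\}\le\frac{|B|}{16}. \tag{5}$$

Next let $J$ be a union of disjoint clusters with no edge of $\Gamma$ between any two of them. Their spans are orthogonal, so the form in (4) splits over the clusters, and (4) holds on $\mathbb R^J$. Apply Lemma 3 with

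$$\Psi(b)=\Big\|\sum_vb_v\bar a_v\Big\|^2,\qquad \nu=\tfrac1{16},\qquad Z=\Big\{b:P\sum_vb_va_v=0\Big\}.$$

Since $\dim Z\ge|J|-k$, we obtain $|J|-k\le|J|/8$, that is,

$$|J|\le 8k/7. \tag{6}$$

*Step 2: there are few near pairs.* For $u\in T$, let $B_u$ be the cluster of all members of $T$ near $u$. Put

$$h=\sum_{u\in T}|B_u|,\qquad Y_u=\operatorname{span}\{a_v:v\in B_u\}\subseteq U_u .$$

The space $Y=\bigoplus_uY_u$ has dimension $d\le h$.

Consider the matrices $C\in\mathbb R^{T\times T}$ supported on near pairs. Map each of them to $y\in Y$ by $y_u=\sum_vC_{uv}a_v$. By (5), applied to each row, the kernel of this map has dimension at most $h/16$. Moreover,

$$F:=\sum_ua_uy_u^\top=\sum_{u,v}C_{uv}a_ua_v^\top .$$

The symmetric matrices $C$ form a space of dimension $(h+|T|)/2$. For these, $F$ is symmetric, so the equation $PFP=0$ imposes at most $k(k+1)/2$ linear conditions. Let $Z\subseteq Y$ be the image of the symmetric matrices that satisfy it. As $|T|\ge k$,

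$$\dim Z\ge\frac h2-\frac{k^2}2-\frac h{16}. \tag{7}$$

For $y\in Z$, the equation $PFP=0$ and the symmetry of $F$ give

$$\|F\|^2=\|(I-P)F\|^2+\|PF(I-P)\|^2\le2\|(I-P)F\|^2=2\Big\|\sum_u\bar a_uy_u^\top\Big\|^2 .$$

Let $\Psi(y)$ be the last expression, regarded as a form on all of $Y$. Its trace is $2\sum_u\|\bar a_u\|^2\dim Y_u\le d/8$. By (3) and Lemma 3, $\dim Z\le3h/16$. Comparison with (7) yields

$$h\le2k^2. \tag{8}$$

*Step 3: ball growing.* Put $D=k^{1/r}$. Call $u\in T$ *heavy* if $|B_u|\ge D^{r-1}$, and *light* otherwise. By (8), there are at most $2k^2/D^{r-1}=2kD$ heavy variables. If $r=1$, every variable is heavy and we are done.

Suppose $r\ge2$, and consider the subgraph of $\Gamma$ induced by the light variables. Choose a vertex $o$, and let $L_j$ be the ball of radius $j$ around $o$ in this subgraph. We have $|L_0|=1$ and $|L_{r-1}|\le|B_o|<D^{r-1}$. Hence $|L_{j+1}|<D|L_j|$ for some $j\le r-2$. Record the cluster $L_j$, delete $L_{j+1}$, and repeat in the remaining subgraph until it is empty.

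The recorded clusters are disjoint and no edge joins two of them. By (6), their union has at most $8k/7$ members. So there are at most $8kD/7$ light variables, and $|T|\le(2+8/7)kD<4kD$. □

## 4. Ranking the variables

*An elimination procedure*

The procedure $\mathrm{Eliminate}(g,\theta)$ takes a positive integer $g$ and a number $\theta>0$. It starts with weights $w_u=1/\theta$ for all $u\in V$ and a counter $s=0$. Let $A$ be the current set of variables with positive weight, and let $N=|A|$. While $N>512g$ and $s\le1/16$, it performs the following iteration.

1. Put $q=g/(N-1)$ and add $q/N$ to $s$.
2. Draw $u\in A$ uniformly, and then draw a uniform subset $G\subseteq A\setminus\{u\}$ of size $g$.
3. If $u$ is redundant in $(G\cup\{u\},\,w/q)$, replace $w_u$ by $0$ or by $2w_u$, each with probability $1/2$.

The run *succeeds* if it ends with $s\le1/16$. In that case it returns $A$, which has at most $512g$ members. Each iteration adds at least $1/p^2$ to $s$, so there are $O(p^2)$ iterations.

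**Lemma 4.** *For all $g$ and $\theta$, the final set $A$ satisfies $\mathbb E[\mathbf 1_{\mathrm{success}}\,\Delta(A)]\preceq3\theta I$.*

**Proof.** Condition on the state at the start of an iteration, and put

$$a_u=\sqrt{w_u}\,x_u,\qquad M=I+\sum_{u\in A}a_ua_u^\top,\qquad M_u=M-a_ua_u^\top,\qquad \xi_u=a_u^\top M_u^{-1}a_u .$$

Let $\beta_u$ be the probability that $u$ is found redundant, given that it is drawn. By (2),

$$\mathbf 1_{\{u\text{ redundant}\}}\,\frac1q\,a_ua_u^\top\preceq15\Big(I+\frac1q\sum_{v\in G}a_va_v^\top\Big).$$

Each $v\in A\setminus\{u\}$ belongs to $G$ with probability $q$. Taking expectations over $G$ gives $(\beta_u/q)\,a_ua_u^\top\preceq15M_u$, and hence

$$\beta_u\xi_u\le15q. \tag{9}$$

With $b=M_u^{-1}a_u$, the Sherman–Morrison formula reads

$$(M_u+\gamma a_ua_u^\top)^{-1}=M_u^{-1}-\frac{\gamma}{1+\gamma\xi_u}\,bb^\top .$$

In particular, $M^{-1}a_u=b/(1+\xi_u)$. The coin toss replaces $\gamma=1$ by $0$ or $2$. The expected change it makes in $M^{-1}$ is therefore

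$$\Big(\frac1{1+\xi_u}-\frac1{1+2\xi_u}\Big)bb^\top\preceq\xi_u\,M^{-1}a_ua_u^\top M^{-1}.$$

Let $M'$ be the matrix after the iteration. Averaging over $u$ and using (9),

$$\mathbb E\,M'^{-1}\preceq M^{-1}+\frac{15q}N\,M^{-1}(M-I)M^{-1}\preceq\Big(1+\frac{15q}N\Big)M^{-1}.$$

Thus $e^{-15s}M^{-1}$ is a supermartingale in the semidefinite order. The number of iterations is bounded, so at the end

$$\mathbb E\big[e^{-15s}M^{-1}\big]\preceq(I+XX^\top/\theta)^{-1}.$$

The matrix $M$ preserves the span of the variables in $A$ and is the identity on its orthogonal complement. Hence $I-P_A\preceq M^{-1}$. On success, $e^{15s}<3$. Finally, $X^\top(I+XX^\top/\theta)^{-1}X\preceq\theta I$, which proves the lemma. □

**Lemma 5.** *If $k\geq 1$, $g\ge16k^{1+1/r}$ and $\theta\ge512\tau_k/g$, the run fails with probability at most $1/4$.*

**Proof.** Let $P$ project onto the first $k$ principal components, and put $\delta_u=\|(I-P)x_u\|^2$, so that $\sum_u\delta_u=\tau_k$. The sum $\Phi=\sum_uw_u\delta_u$ is a nonnegative martingale whose initial value is at most $g/512$. By the maximal inequality, the probability that it ever exceeds $g/64$ is at most $1/8$.

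Call an iteration *good* if it starts with $\Phi\le g/64$. In a good iteration, Markov's inequality and $qN\ge g$ give

$$\Pr\Big[\frac{w_u\delta_u}{q}>\frac1{16}\Big]\le\frac{16\Phi}{qN}\le\frac14 .$$

Given the set $G\cup\{u\}$, the variable $u$ is uniform in it. By Proposition 2, the probability that $u$ is non-redundant and has $w_u\delta_u/q\le1/16$ is at most $4k^{1+1/r}/(g+1)\le1/4$. So $u$ is redundant with probability at least $1/2$, and a variable is deleted with probability at least $1/4$.

At most one deletion occurs at each value of $N$. The expected number of good iterations at that value is therefore at most $4$. Consequently, the expected total contribution of good iterations to $s$ is at most

$$\sum_{N>512g}\frac{4g}{N(N-1)}=\frac1{128}.$$

This contribution exceeds $1/16$ with probability at most $1/8$. The run can fail only if that happens or some iteration is not good. □

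*Removing the parameters*

The value of $\theta$ in Lemma 5 depends on $\tau_k$, which the rule does not know. A preliminary reduction supplies a safe starting value.

Start with $T=V$. While there is a nonzero family $(y_v)_{v\in T}$ with $y_v\in U_v$ and $\sum_vx_vy_v^\top=0$, delete one variable $u$ with $y_u\ne0$. Such a family can be found from (1). Multiplying the equation on the right by $y_u$ shows that $x_u$ lies in the span of the other members of $T$. The final set $T_0$ therefore satisfies $\Delta(T_0)=0$.

The map $y\mapsto\sum_{v\in T_0}x_vy_v^\top$ is now injective. So no variable of $T_0$ is redundant when all weights are equal and large enough. Let $\omega$ be the first common weight in $1,2,4,\dots$ for which this holds. If $|T_0|>4k^{1+1/r}$, Proposition 2 gives a variable with $\omega\delta_u>1/16$, in the notation of Lemma 5. Thus

$$|T_0|>4k^{1+1/r}\quad\Longrightarrow\quad\tau_k>\frac1{16\omega}. \tag{10}$$

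For $g\ge16$, the procedure $\mathrm{Select}(g)$ returns $T_0$ if $|T_0|\le512g$. Otherwise it makes independent runs of $\mathrm{Eliminate}(g,\theta_j)$, with

$$\theta_j=\frac{32\cdot2^j}{g\,\omega},\qquad j=0,1,2,\dots,$$

and returns the output of the first successful run.

To rank the variables, call $\mathrm{Select}(g)$ for $g=16,32,64,\dots$, stopping after the first $g$ with $512g\ge p$. List the outputs in this order without repetitions, and append any remaining variables. Let $S_m$ be the set of the first $m$ variables, with $S_m=V$ when $m\ge p$.

**Theorem 1.** *Let $c=2^{25}$. For every $r\ge1$, this ranking is produced by a rule of order $2r$. For every correlation matrix and all integers $k\ge1$ and $m\ge ck^{1+1/r}$,*

$$\mathbb E\,\Delta(S_m)\preceq\frac{c\,\tau_k}{m}\,I. \tag{11}$$

*For rational $R$, the expected running time is bounded by a polynomial in the encoding length of $R$, independently of $r$.*

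**Proof.** Every decision depends only on $\Gamma$, the numbers (1) and the random choices. So the rule has order $2r$.

We first show that, if $g\ge16k^{1+1/r}$, the output $S$ of $\mathrm{Select}(g)$ satisfies

$$\mathbb E\,\Delta(S)\preceq18\,\theta^*I,\qquad\text{where }\theta^*=512\tau_k/g. \tag{12}$$

This is clear if $|T_0|\le512g$. Otherwise (10) gives $\theta_0<\theta^*$. Let $i$ be the least index with $\theta_i\ge\theta^*$, so that $\theta_i<2\theta^*$. By Lemma 5, a run with index $j\ge i$ is started with probability at most $4^{-(j-i)}$. Each run is independent of the earlier ones, so Lemma 4 gives

$$\mathbb E\,\Delta(S)\preceq3\Big(\sum_{j<i}\theta_j+\sum_{j\ge i}4^{-(j-i)}\theta_j\Big)I\preceq9\,\theta_iI .$$

This proves (12).

Now let $g$ be the largest power of two with $1024g\le m$. Then $g>m/2048\ge16k^{1+1/r}$. If the ranking stopped before reaching this $g$, then $m\ge p$ and $\Delta(S_m)=0$. Otherwise, the outputs up to and including that of $\mathrm{Select}(g)$ contain fewer than $1024g$ variables in total, so they all lie in $S_m$. Inequality (11) follows from (12), since $18\cdot512\cdot2048<2^{25}$.

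It remains to bound the running time. Shortest paths have fewer than $p$ edges, so the numbers (1) have polynomial encoding length for every $r$. All matrices involved have order at most $p^2$. The least generalized eigenvalue of two positive definite rational matrices of polynomial encoding length is at least $2^{-\mathrm{poly}}$, so $\log\omega$ is polynomially bounded. Taking $k=1$ above and using $\tau_1\le p$, each call of $\mathrm{Select}$ makes $O(\log(2\omega p))$ runs in expectation, with a geometric tail. Each run makes $O(p^2)$ tests of positive definiteness, and each weight is doubled $O(p^2)$ times. □

*Consequences for the selection criteria*

Because (11) is a matrix inequality, it controls several criteria at once.

**Corollary 1.** *Let $m\ge ck^{1+1/r}$ and $\mu=c\tau_k/m$. Then*

$$\mathbb E\operatorname{err}(S_m)\le\Big(1+\frac{ck}m\Big)\tau_k,\qquad
\mathbb E\,\mathrm{RM}(S_m)^2\ge1-\Big(1+\frac{ck}m\Big)\frac{\tau_k}p,$$

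$$\mathbb E\,\mathrm{RV}(S_m)\ge\left(\frac{\sum_i\max\{\lambda_i-\mu,0\}^2}{\sum_i\lambda_i^2}\right)^{1/2}.$$

*Moreover, each principal component with $\lambda_i>0$ has expected squared multiple correlation with $S_m$ at least $1-\mu/\lambda_i$.*

**Proof.** Let $\zeta_1,\dots,\zeta_p$ be orthonormal eigenvectors of $R$, and put $d_i=\zeta_i^\top\Delta(S_m)\zeta_i$. Then $0\le d_i\le\lambda_i$, and $\mathbb E\,d_i\le\mu$ by (11). Hence $\mathbb E\sum_id_i\le k\mu+\tau_k$, which gives the first two bounds.

For RV, use $\|R-\Delta(S_m)\|\ge\big(\sum_i(\lambda_i-d_i)^2\big)^{1/2}$ and Jensen's inequality. Finally, the squared multiple correlation of the component $X\zeta_i$ with $S_m$ is $1-d_i/\lambda_i$. □

## 5. Lower bounds

We use signed graphs (Zaslavsky, 1982) to build data sets that no rule of order $t$ can tell apart, although each has a different indispensable variable.

Let $\mathrm{ex}_t(k)$ be the largest number of edges of a simple graph on $k\geq 2$ vertices with no cycle of length at most $t$. Let $H$ be such a graph, with $p=\mathrm{ex}_t(k)$ edges. The variables are the edges of $H$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. In the *base family*, the edge $ij$ with $i<j$ receives the vector $(e_i-e_j)/\sqrt2$.

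For an edge $f=ij$, replace its vector by $(e_i+e_j)/\sqrt2$ and keep all the other vectors. Let $R^f$ be the Gram matrix of the resulting family. It is a correlation matrix of rank at most $k$, so it has $\tau_k=0$.

**Proposition 3.** *For every rule of order $t$ that selects at most $m$ variables, there is an edge $f$ such that, on $R^f$, the rule has $\operatorname{err}(S)\ge2/k$ with probability at least $1-m/\mathrm{ex}_t(k)$.*

**Proof.** Let $A$ be a set of at most $t$ edges. We claim that $\det R^f_A$ equals the corresponding minor of the base family. This is clear if $f\notin A$.

Suppose $f=ij\in A$. Since $A$ is a forest, $i$ and $j$ lie in different components of $A\setminus\{f\}$. Change the signs of the coordinates in the component of $j$. This orthogonal map sends the vector of $f$ to its base vector, and sends the vector of every other edge of $A$ to plus or minus itself. The claim follows.

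The output $S$ therefore has the same distribution on all the matrices $R^f$. Some edge $f$ belongs to $S$ with probability at most $m/p$. In the family defining $R^f$, every vector except that of $f$ is orthogonal to $(1,\dots,1)/\sqrt k$. The vector of $f$ has component $\sqrt{2/k}$ in that direction. Thus $f\notin S$ implies $\operatorname{err}(S)\ge2/k$. □

Singularity is not essential here. For $0<\eta<1$, the positive definite matrices $(1-\eta)R^f+\eta I$ also share their minors of size at most $t$. They have $\tau_k\le\eta p$, while omitting $f$ costs at least $2(1-\eta)/k$. So no bounded approximation factor is possible with fewer than $\mathrm{ex}_t(k)$ variables, even for nonsingular data.

For $t=2$, the graph $H$ is complete. Together with Proposition 1, this places the number of variables at which squared correlations first allow a bounded factor between $k(k-1)/2$ and $k(k+1)/2$.

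The girth conjecture (Erdős, 1964) asserts that $\mathrm{ex}_{2r+1}(k)=\Omega(k^{1+1/r})$ for each fixed $r$. It holds for $r=1$ by complete bipartite graphs, for $r=2$ by incidence graphs of projective planes, and for $r=3,5$ by the constructions of Benson (1966). We can now prove the results announced in Table 1.

**Theorem 2.** *Let $t\ge2$, $r=\lfloor t/2\rfloor$, $k\ge2$ and $\varepsilon>0$. Then*

$$\max\Big\{\mathrm{ex}_t(k),\ \frac k{2\varepsilon}\Big\}\ \le\ m_t(k,\varepsilon)\ \le\ \Big\lceil c\max\Big\{k^{1+1/r},\ \frac k\varepsilon\Big\}\Big\rceil . \tag{13}$$

*Consequently:*

*(a) $m_t(k,\varepsilon)=\Theta(k^{1+1/r}+k/\varepsilon)$ for $t\in\{2,\dots,7,10,11\}$, and for every fixed $t$ if the girth conjecture holds.*

*(b) For fixed $\varepsilon$ and $t=t(k)$, we have $m_t(k,\varepsilon)=O(k)$ if and only if $t=\Omega(\log k)$.*

**Proof.** The upper bound is Corollary 1, and the lower bound $\mathrm{ex}_t(k)$ is Proposition 3.

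The bound $k/(2\varepsilon)$ holds even with full information. We adapt the example of Deshpande and Vempala (2006) and Guruswami and Sinop (2012). Take $k$ mutually uncorrelated blocks of $\ell$ variables, with all correlations inside a block equal to $1/2$. Then $\tau_k=k(\ell-1)/2$. If $s$ variables of a block are selected, each of its other variables has residual variance $\frac12(1+\frac1{s+1})$. By convexity, every set of at most $m\le\ell$ variables has

$$\operatorname{err}(S)\ge\frac{k(\ell-m)}2\Big(1+\frac k{m+k}\Big).$$

Letting $\ell\to\infty$ gives $m_t(k,\varepsilon)\ge k/\varepsilon-k$. The identity matrix of order $k$ gives $m_t(k,\varepsilon)\ge k$. Averaging these two bounds completes (13).

Part (a) follows because $\mathrm{ex}_t(k)\ge\mathrm{ex}_{2r+1}(k)$.

In part (b), sufficiency follows from (13), since $k^{1/r}=O(1)$ when $t=\Omega(\log k)$. For necessity it is enough to show that $\mathrm{ex}_t(k)\ge dk/5$, where $d=k^{1/t}$. If $d<2$, a tree has enough edges. If $d\ge2$, then $k\ge4$, and we use the classical deletion argument of Erdős (1959). Include each possible edge independently with probability $d/k$. The expected number of edges is $d(k-1)/2$, and the expected number of cycles of length at most $t$ is at most

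$$\sum_{j=3}^t\frac{d^j}{2j}\le\frac k3 .$$

Deleting one edge from each such cycle leaves, for some outcome, at least $d(k-1)/2-k/3\ge dk/5$ edges. □

## 6. Conclusions and perspectives

Squared correlations carry enough information to select variables that, in expectation, explain the data almost as well as $k$ principal components. This holds for every data set, and $k$ need not be known. The price is $\Theta(k^2+k/\varepsilon)$ variables in the worst case, and no pairwise criterion can avoid it. Triples do not reduce this order of magnitude, whereas quadruples replace $k^2$ by $k^{3/2}$. Groups of logarithmic size are, up to constants, as good as the whole matrix.

The results have three limitations. First, they compare $m$ variables with $k$ principal components, and not with the best subset of size $m$. Second, the constant in Theorem 1 has not been optimized and is far too large for practical use, although Proposition 1 has small constants. Third, the minors are assumed to be exact. For $t\ge3$ the hard instances must contain zero correlations, because otherwise the triples determine $R$ up to the signs of the variables. We have not analysed minors known only up to sampling error, where very small correlations could not be told from zero.

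Two further questions remain. One is whether a deterministic rule can attain the upper bound in (13). The other is whether $m_t(k,1)=O(\mathrm{ex}_t(k))$ for every fixed $t$. A positive answer would show that graphs of large girth are the worst instances at every order, whether or not the girth conjecture is true.
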